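# A Square-Root Law for SoftBinary Coding: The Worst-Case Rate–Distortion Gap of Layered Binary Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftBinary Coding (SBC) maps a source to conditionally independent random bits and pays their KL divergence from a factorized prior. We ask how close this rate can come to the rate–distortion function when the encoder, decoder and number of bits are unrestricted, and $k$ such layers are used in sequence. For $1\le k\le R$, we determine the largest gap over all sources and distortion measures whose rate–distortion function is at most $R$ nats. Up to absolute constants, it is the entropy of a geometric random variable with mean $R/k^2$. For large $R/k^2$ it is $(1+o(1))\log(R/k^2)$. Thus order $\sqrt R$ layers are necessary and sufficient to guarantee a bounded gap. The upper bound is an exact, though computationally inefficient, simulation of arbitrary channels. The lower bound holds for finite sources. We also show that one layer is always within a constant factor of the rate–distortion function, yet stays strictly above it at every positive rate for a scalar Gaussian source under squared error.

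## 1. Introduction

Neural compressors usually quantize their latents. SoftBinary Coding (Ozyilkan et al., 2026) draws them as independent random bits, and conveys these bits with the channel simulator PolarSim (Sriramu et al., 2024). On several low-dimensional sources it comes close to the rate–distortion function. Those experiments leave three questions open.

i) Is the remaining gap caused by training, or by the independence of the bits?

ii) How large can the gap be for complicated sources?

iii) If one layer of independent bits is not enough, how many are needed?

In this work, we answer these questions for the SBC training rate, with no restriction on the networks or on the number of latents. i) For the scalar Gaussian source, a positive gap remains in the limit of infinitely many latents. ii) At $R$ nats, the worst-case gap of one layer is $(1+o(1))\log R$ for large $R$, as for a hard quantizer. Unlike a quantizer, one layer never loses more than a constant factor. iii) With $k\le R$ layers, the worst-case gap has order

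$$\Gamma(R/k^2),\qquad \Gamma(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho .$$

The third answer is our main result. It rests on a new construction, *staggered thinning*, and on a converse that covers every product encoder and product prior.

## 2. Background

Logarithms are natural, alphabets are Polish, and $C$ denotes an absolute constant that may change between occurrences. A nonnegative integer variable with mean at most $\rho$ has entropy at most $\Gamma(\rho)\le\log(1+\rho)+1$. For $\rho\le1$, $\Gamma(\rho)$ has order $\rho\log(e/\rho)$.

### 2.1 Lossy compression with binary latents

**Definition 2.1.** A *depth-$k$ code* for a source $X$ has a shared seed $S$, independent of $X$, and layers $Z_1,\dots,Z_k$, each with at most countably many bits. The encoder draws $Z_j$ from a product distribution $q_j(\cdot\mid X,S,Z_{<j})$. The prior $p_j(\cdot\mid S,Z_{<j})$ is also a product distribution. The decoder outputs $Y=g(S,Z_1,\dots,Z_k)$. The *rate* is

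$$\sum_{j=1}^k\mathbb E\,D_{\rm KL}(q_j\,\|\,p_j).$$

SBC is the case $k=1$, and this is its training rate. Larger $k$ corresponds to a hierarchical latent model, or to $k$ successive calls to a binary channel simulator. We do not count the simulator's finite-length overhead.

Let $\mathcal R_k(D)$ be the infimum rate of depth-$k$ codes with $\mathbb E\,d(X,Y)\le D$. The rate is at least $I(X;Y)$, so $\mathcal R_k(D)$ is at least the rate–distortion function $\mathcal R(D)$. We study

$$\Phi_k(R)=\sup\{\mathcal R_k(D)-\mathcal R(D):\ \mathcal R(D)\le R\},$$

where the supremum is over sources, distortion measures and $D$.

### 2.2 Channel simulation

A code *simulates* a channel if its output has exactly the prescribed law given $X$. For a fixed target law $Q$, we call the conditional rate the *cost*.

One layer can convey an integer $J$ known to the encoder at cost $-\log\pi(J)$, for any shared distribution $\pi$. Give bit $i$ the prior probability $\pi(i)/\pi(\{i,i+1,\dots\})$. The encoder sets the bits before $J$ to zero and bit $J$ to one, and leaves the later bits at their prior. Any auxiliary randomness of the encoder can be placed in $S$.

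We use the following form of the strong functional representation lemma.

**Lemma 2.2** (Li & El Gamal, 2018, Theorem 1 and its proof). *Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$. For each $Q\ll P$, one can select a random index $J$ with $Y_J\sim Q$ and $\mathbb E\log J\le D_{\rm KL}(Q\|P)+C$. For $Q=P_{Y|X}$ and $P=P_Y$, it satisfies $H(J)\le I(X;Y)+\log(1+I(X;Y))+C$.*

Hence $\Phi_1(R)\le\log(1+R)+C$. With $\pi(i)\propto i^{-2}$, one layer also simulates every $Q$ at cost at most $2D_{\rm KL}(Q\|P)+C$.

Logarithmic redundancy bounds go back to Harsha et al. (2010). For noiseless messages the logarithm is necessary (Braverman & Garg, 2014; Li & El Gamal, 2018), and Li (2026) found the optimal constant term. These converses do not apply to random bits: one such bit simulates any binary-output channel with no redundancy.

The closest layered scheme is that of Rowan & Khisti (2026), who send an importance-sampling index (Havasi et al., 2019) one digit per layer. Their simulation is approximate, and its depth grows at least linearly with the mutual information. We know of no earlier sublinear depth bound or depth converse for this model.

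## 3. Simulation with layers of independent bits

### 3.1 Staggered thinning

We first describe the idea. The seed holds a large pool of candidates drawn from $P$. In each round, one bit per candidate decides whether it is kept. While many suitable candidates remain, the encoder leaves these bits at their prior and pays nothing. It starts to pay in the round in which the suitable candidates would otherwise run out. The decoder does not know which round this is.

If $k$ rounds must cover $R$ nats of pool size, carrying a candidate through the critical round costs about $R/k$. Independent bits may carry two candidates through, and the second payment is then wasted.

We therefore split the pool into about $k$ cohorts and start one cohort per layer. Whatever the critical pool size is, the cohorts reach it one at a time. Each needs to supply the output with probability only about $1/k$. The total chance of a double payment is then about $1/k$, and the waste is about $R/k^2$.

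Appendix A gives the construction. It builds on Poisson races (Li & El Gamal, 2018), and its schedule resembles the staircase of Hassani & Urbanke (2014).

**Theorem 3.1.** *Let $1\le k\le R$, $\rho=R/k^2$, and $I(X;Y)\le R$. Then $P_{Y|X}$ is simulated by a depth-$k$ code whose rate exceeds $I(X;Y)$ by at most*

1. *$C\,\Gamma(\rho)$;*
2. *$\log\rho+2\log\log\rho+C$, if $\rho\ge3$.*

*If each latent may take $B\ge2$ values and $k\ge5$, item 2 holds with $\rho_B=R/(k(k+\log B))$ in place of $\rho$.*

The proof appears in Appendix B.

### 3.2 A matching converse

The hard source is a random subset of unknown density, and the decoder must output one of its elements. Li (2026) uses a source of this kind to bound the length of noiseless messages.

In a product layer, the log-likelihood ratio is a sum over the bits. If the layer makes a previously unlikely element dominant with probability $\theta$, then either one bit is responsible, or two disjoint groups of bits each do so with joint probability of order $\theta^2$. Appendix C shows that both cases cost rate.

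**Theorem 3.2.** *Let $1\le k\le R$ and $\rho=R/k^2$. For each bound below, there are a finite source, a $\{0,1\}$-valued distortion measure and $D>0$ such that $\mathcal R(D)\le R$ and $\mathcal R_k(D)-\mathcal R(D)$ is at least*

1. *$\Gamma(\rho)/C$;*
2. *$\log\rho-3\log\log\rho-C$, if $\rho\ge3$.*

*If each latent may take $B\ge2$ values, item 2 holds with $\rho_B$ in place of $\rho$.*

Combining this with Theorem 3.1, applied to nearly optimal test channels, gives the following law.

**Corollary 3.3.** *For $1\le k\le R$ and $\rho=R/k^2$,*

$$\Gamma(\rho)/C\le\Phi_k(R)\le C\,\Gamma(\rho).$$

*Moreover, $\Phi_k(R)=\log\rho+O(\log\log\rho)$ as $\rho\to\infty$, uniformly in $k$.*

In this range, the worst-case gap stays bounded exactly when $k=\Omega(\sqrt R)$, and it vanishes exactly when $k/\sqrt R\to\infty$.

## 4. Neural compression with a single layer

At high rates, Corollary 3.3 says that one random layer has the same worst-case redundancy as a quantizer, to leading order. At low rates the two differ. For a fair bit under Hamming distortion, a quantizer needs $(1-2D)\log2$ nats even with a shared seed, while $\mathcal R(D)$ has order $(1-2D)^2$. Random bits rule out such an unbounded ratio for every source.

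**Theorem 4.1.** *For every $P$ there are a seed, prior and decoder of depth one with which every $Q$ can be simulated at cost at most $C\,D_{\rm KL}(Q\|P)$. Consequently, $\mathcal R_1(D)\le C\,\mathcal R(D)$ for every source, distortion measure and $D$.*

One layer is nevertheless suboptimal on the Gaussian benchmark of Ozyilkan et al. (2026), where the encoder sees one sample at a time.

**Theorem 4.2.** *For $X\sim\mathcal N(0,1)$, squared error and $0<D<1$, we have $\mathcal R_1(D)>\frac12\log(1/D)$.*

Since $\mathcal R_1$ is an infimum, this also excludes approaching the bound with more latents or larger networks. The proofs appear in Appendices D and E.

## 5. Discussion

Conditional independence has a price that better training cannot remove. In the worst case, that price is governed by $R/k^2$. Larger latent alphabets change the leading term only when their size is exponential in the depth.

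These results concern expressive power. Our constructions use exponentially or countably many latents, and we do not claim that they can be trained or run efficiently. The converse uses a designed source, and Theorem 4.2 gives no numerical gap. Natural next steps are to determine the gap for Gaussian vectors and for $k>R$, and to decide whether polynomially many latents can attain the square-root law.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## A. The staggered thinning code

Let $k$ exceed a large absolute constant, let $k\le R_0\le k^2$, and put $\alpha=10\log(ek^2/R_0)$.

**Lemma A.1.** *For every $P$ there are a seed, prior and decoder of depth $2k$ with which every $Q$ satisfying $r=dQ/dP\le e^{2k^2}$ can be simulated at cost at most*

$$K+C\alpha(K+R_0)/k^2,\qquad K=D_{\rm KL}(Q\|P).$$

### A.1 Construction

**Stages.** For $1\le j\le k$, define $n_j$ by

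$$\log n_j=R_0\big((1+\alpha/k)^{k-j}-1\big).$$

Then $n_k=1$. Also $n_1\ge e^{2k^2}$, since $(1+\alpha/k)^{k-1}\ge e^{\alpha/2}$. For $j\ge2$, the widths

$$w_j=\log\frac{n_{j-1}}{n_j}=\frac\alpha k(\log n_j+R_0)\ge10\log k\tag{1}$$

decrease with $j$. We take $n_0$ sufficiently large in terms of $k$ and $R_0$.

**Cohorts.** Put $m_c=((k+1-c)/k)^2$ for $1\le c\le k$. Extend this by $m_c=1$ for $c<1$ and $m_c=k^{-2}$ for $c>k$. For the cohorts $c=1,\dots,k-1$, put

$$\beta_c=m_c-m_{c+1},\qquad\lambda_c=\log(m_c/m_{c+1}).$$

Then

$$\beta_c\le\frac2k,\qquad\beta_c\le\frac{3\sqrt{m_{c+1}}}k,\qquad\frac{\beta_c}{m_c}\le\lambda_c\le\frac{\beta_c}{m_{c+1}},\qquad\sum_c\lambda_c=2\log k.\tag{2}$$

**Seed, prior and decoder.** Cohort $c$ is a list of $\mathrm{Poisson}(\lambda_cn_0)$ i.i.d. candidates with law $P$. Its stage $j$ takes place in layer $c+j-1$. There, each surviving candidate has a keep-bit with prior probability $n_j/n_{j-1}$.

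The decoder outputs the first candidate that survives all $k$ stages, ordering candidates by cohort and then by position in the list. If there is none, one further layer simulates $Q$ by Lemma 2.2 with a fresh seed.

**Encoder.** Let $j(y)$ be the first $j\ge1$ with $n_j\le r(y)/k^3$, or $k$ if there is none. Then $j(y)\ge2$ and $n_{j(y)-1}>r(y)/k^3$.

*Class* $(c,j)$ consists of the candidates of cohort $c$ with $j(y)=j$. It is *due* in layer $\tau=c+j-1$, and its *mass* is $\beta_cQ(j(Y)=j)$. Order the classes by due layer and then by cohort. For a given class, let $a$ be one minus the total mass of the earlier classes, and let $a'$ be $a$ minus its own mass. On this class define

$$h=h_c(y)=\beta_cr(y)\,\frac{\log(a/a')}{a-a'},$$

reading the fraction as $1/a$ if $a=a'$. One minus the mass due before layer $\tau$ is

$$a_\tau=\mathbb E_Q\,m_{\tau-j(Y)+1}\ge k^{-2}.$$

Hence $a_\tau-a_{\tau+1}\le2/k$, and on a class due in layer $\tau$,

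$$\beta_cr/a_\tau\le h\le\beta_cr/a_{\tau+1}\le k^2\beta_cr.\tag{3}$$

For a candidate $y$ of class $(c,j)$, set

$$u_0=\lambda_cn_0,\qquad u_i=\lambda_c(n_i-n_j)+h\quad(1\le i\le j).$$

The encoder's *plan* is to keep it at stage $i$ with probability $u_i/u_{i-1}$. It is *confirmed* if it survives stage $j$.

The plan is followed up to and including the first layer in which some candidate is confirmed. The first of these candidates, in the decoder's order, is the *winner*. In later layers, the winner is always kept. The other bits follow the prior, except that stage $k$ removes all other candidates of the winner's cohort and of earlier cohorts. Every layer is a product distribution given the past.

### A.2 Exactness

If the plan ran to the end, the confirmed candidates of the different classes would form independent Poisson processes with intensities $h\,dP$ and mean counts $\log(a/a')$. A class therefore supplies the winner with probability $a(1-a'/a)$, which is its mass. The winner's cohort and value have joint density $\beta_cr(y)$.

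The decoder outputs the winner. Indeed, a surviving candidate ahead of it cannot have passed stage $k$ while the plan was running, since it would then have been confirmed. It cannot have passed stage $k$ afterwards, since it would have been removed.

With the remaining probability $k^{-2}$, nothing is confirmed, nothing survives, and the last layer outputs a sample of $Q$. Thus the output has law $Q$.

### A.3 Cost

The last layer contributes at most $(2K+C)/k^2$. Below, expressions for a candidate of class $(c,j)$ are to be integrated against $P(dy)$ and summed over $c$.

**Planned bits.** Let $\Psi(u,v)=u\log(u/v)-u+v$ and $\psi_i=\Psi(u_i,\lambda_cn_i)$, so that $\psi_0=0$. Direct expansion gives

$$u_{i-1}D_{\rm KL}\!\left(\mathrm{Bern}\tfrac{u_i}{u_{i-1}}\,\Big\|\,\mathrm{Bern}\tfrac{n_i}{n_{i-1}}\right)=\psi_i-\psi_{i-1}+\Psi\big(u_{i-1}-u_i,\lambda_c(n_{i-1}-n_i)\big).$$

The last term is zero for $i\ge2$, so $\psi_i$ is nondecreasing. For $i=1$ it tends to zero uniformly as $n_0\to\infty$, and we make its total at most $1/k$.

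The plan is still running at stage $i\le j$ with probability $a_{c+i-1}$. This event depends only on classes due in earlier layers, so it is independent of class $(c,j)$. The planned bits therefore cost at most $a_{\tau-1}\psi_j+\psi_{j-2}$.

For $j\ge3$, use $\Psi(u,v)\le(u-v)^2/v$, the bound $n_{j-2}\ge k^7r$, and (1)–(3):

$$\psi_{j-2}\le\frac{h^2+\lambda_c^2n_j^2}{\lambda_cn_{j-2}}\le\frac{\beta_cr}{k^3}+\frac{\lambda_c(r+1)}{k^{20}}.$$

These terms total $O(k^{-3})$.

**The winner's later bits.** These cost $\beta_cr\log n_j$. Write $a_{\tau-1}h=(1+\gamma)\beta_cr$, where $0\le\gamma\le a_{\tau-1}/a_{\tau+1}-1$ by (3). Since

$$\log\frac h{\lambda_cn_j}\le\log\frac{k^2r}{n_j}\le w_j+5\log k\le2w_j,$$

we obtain

$$a_{\tau-1}\psi_j+\beta_cr\log n_j\le\underbrace{\beta_cr\log\frac h{\lambda_c}}_{\rm(I)}+\underbrace{2\gamma\beta_crw_j}_{\rm(II)}+\underbrace{a_{\tau-1}\lambda_cn_j-\beta_cr}_{\rm(III)}.$$

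**Term (I).** By (2) and (3), $h/\lambda_c\le rm_c/a_{\tau+1}$. Its total is therefore at most

$$K+\sum_c\beta_c\log m_c-\sum_\tau(a_\tau-a_{\tau+1})\log a_{\tau+1}.$$

Both sums are Riemann sums for $\int_{k^{-2}}^1\log u\,du$ with mesh at most $2/k$. The total is at most $K+C(\log k)/k$.

**Term (II).** For every integer $c$, we have $m_{c-1}-m_{c+1}\le8\sqrt{m_{c+1}}/k$. Jensen's inequality then gives $\gamma\le8/(k\sqrt{a_{\tau+1}})$.

Put $F(j)=Q(j(Y)\ge j)$. Since $a_{\tau+1}\ge F(j)m_{c+1}$, (2) yields

$$\sum_c\beta_c\gamma\le\frac{24}{k\sqrt{F(j)}}.$$

Under $Q$, the variable $F(j(Y))$ stochastically dominates a uniform variable, so $\mathbb E_QF(j(Y))^{-1/2}\le2$. Moreover, $w_j$ decreases while $F(j)^{-1/2}$ increases. By Chebyshev's association inequality, the total of (II) is at most

$$\frac Ck\,\mathbb E_Qw_{j(Y)}\le\frac{C\alpha}{k^2}(K+1+R_0).$$

Here we used (1), $\log n_{j(y)}\le(\log r(y))_+$, and $\mathbb E_Q(\log r)_+\le K+1$.

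**Term (III) and the removals.** Classes with $j<k$ have $n_j\le r/k^3$, so the positive part of (III) totals $O(k^{-3}\log k)$ over them. Class $(c,k)$ contributes at most $\lambda_c(a_{c+k-1}+2/k)$ to that part.

Removals occur in cohort $c$ only if a winner is found before layer $c+k-1$ and lies in a cohort $c'\ge c$. Condition on the winner's class, and suppose that cohort $c$ has completed stage $i$ when the plan stops. The classes that are not yet due retain the intensities $u_i\le\lambda_cn_i+h$. For the winner's own class, a Poisson count $N$ satisfies $\mathbb E[N-1\mid N\ge1]\le\mathbb EN$.

Since $\int h_c\,dP\le k^2$, the expected number of non-winners entering stage $k$ is at most $\lambda_cn_{k-1}+k^2$. Removing each costs at most $1/(n_{k-1}-1)$. As $n_{k-1}\ge k^{10}$, the conditional cost is at most $\lambda_c+O(k^{-8})$.

The removal event is disjoint from the event that no winner is found before layer $c+k-1$, which has probability $a_{c+k-1}$. Both events imply that no cohort before $c$ wins, so their probabilities sum to at most $m_c$. Thus (III) and the removals together cost at most

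$$\sum_c(\lambda_cm_c-\beta_c)+\frac{C\log k}k\le\sum_c\lambda_c\beta_c+\frac{C\log k}k\le\frac{C\log k}k.$$

Adding the contributions, and using $\log k\le\alpha R_0/k$, proves Lemma A.1. ∎

## B. Proof of Theorem 3.1

Write $I=I(X;Y)$, and let $T$ be the information density. Then $\mathbb ET_+\le I+1\le2R$ and $\mathbb Ee^{-T}\le1$.

**Reduction to bounded densities.** Fix a width $\omega\ge1$, put $\varrho=R/\omega$, and define

$$N=\lfloor T_+/\omega\rfloor,\qquad N'=\lfloor-\log P_{N|X}(N\mid X)/\omega\rfloor,\qquad H=H(N).$$

Then $\mathbb EN\le2\varrho$, $H\le\Gamma(2\varrho)$ and $\mathbb EN'\le H/\omega$. In particular, $H(N')\le\log(1+H)+1$. If $\varrho\le1$, then also $\mathbb EN'\le2\varrho$, because $H\le2$ and $R\ge1$.

The code has four steps, each with a fresh seed.

1. Simulate $X\to N$ in one layer. This costs at most $H$ directly, or $I(X;N)+\log(1+H)+C$ by Lemma 2.2.
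2. Send $N'$ in one layer, at cost $H(N')$.
3. Let $r'$ be the density of $P_{Y|X,N}$ relative to $P_Y$, and put $M=\lceil e^{(N+N')\omega}\rceil$. Simulate a batch $(y_1,\dots,y_M)$ with density $M^{-1}\sum_ir'(y_i)$ relative to $P_Y^{\otimes M}$.
4. Choose an entry with probability proportional to $r'(y_i)$. Send its position in one layer, at cost $\log M$.

The batch has one uniformly placed entry from $P_{Y|X,N}$ and its other entries from $P_Y$. Step 4 samples the posterior position of that entry, so the simulation is exact.

On its support, $r'=e^T/P_{N|X}(N\mid X)\le Me^{2\omega}$. The batch density is therefore at most $e^{2\omega}$. Let $K'\le2\omega$ be its divergence. By Jensen's inequality over the other entries,

$$\mathbb E[K'+\log M]\le\mathbb E\log(r'(Y)+M-1).$$

Now $\mathbb E\log r'(Y)=I+H(N\mid X)$, and

$$(M-1)/r'(Y)\le\mathbf 1\{N+N'\ge1\}(1+e^{-T}).$$

With $\eta=\Pr(N+N'\ge1)$, another use of Jensen's inequality gives

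$$\mathbb E[K'+\log M]\le I+H(N\mid X)+\eta\log(1+2/\eta).\tag{4}$$

Let $\varepsilon$ bound the average amount by which the cost of step 3 exceeds $K'$. The redundancy is at most

$$\min\{2H,\ H+\log(1+H)+C\}+H(N')+\eta\log(1+2/\eta)+\varepsilon.$$

Since $\eta\le4\varrho$ when $\varrho\le1$, this is at most $C\Gamma(\varrho)+\varepsilon$. It is also at most

$$\log(1+\varrho)+2\log\log(3+\varrho)+C+\varepsilon.$$

**Binary latents.** For bounded $k$, both items follow from Lemma 2.2, since $\rho\ge1/k$. Otherwise, take $k'=\lfloor(k-3)/2\rfloor$, $\omega=k'^2$ and $R_0=\min\{R,\omega\}$. Use Lemma A.1 with parameter $k'$ in step 3.

If $R\ge\omega$, then $K'\le2R_0$. If $R<\omega$, then (4) gives $\mathbb EK'\le CR_0$. In both cases we may take

$$\varepsilon=C\frac{R_0}\omega\log\frac{e\omega}{R_0}\le C\min\{1,\Gamma(\varrho)\}.$$

Since $\rho\le\varrho\le C\rho$, both items follow.

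**Latents with $B$ values.** If $\log B\le k$, use the binary code. Otherwise, take $\omega=\frac12(k-4)\log B$.

To simulate a target of density at most $e^{2\omega}$ and divergence $K'$, form a further batch of $B^{k-4}=e^{2\omega}$ entries in the same way. Its divergence is at most $\log2$, so one layer simulates it at cost $C$. Then sample the posterior position one base-$B$ digit per layer, against uniform priors. The pair of batch and position has divergence $K'$, so by the chain rule these digits cost at most $K'$.

Thus $\varepsilon\le C$, the total depth is $k$, and $\varrho\le C\rho_B$. ∎

## C. Proof of Theorem 3.2

### C.1 The source

Let $L$ be a bounded nonnegative integer variable. Given $L$, let $A\subseteq\{1,\dots,M\}$ contain each element independently with probability $e^{-L}$. Call this joint law $P_0$.

The source is $X=(L,A)$, with $A$ conditioned to be nonempty given $L$. The distortion is $\mathbf 1\{Y\notin A\}$. We take $M$ large, and in particular assume $P_0(A\ne\emptyset\mid L)\ge1/2$. Choosing $Y$ uniformly from $A$ gives

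$$\mathcal R(0)\le\mathbb E\log(M/|A|)=\mathbb EL+o(1)\qquad(M\to\infty).\tag{5}$$

Fix a depth-$k$ code with $B$-valued latents, finite rate and zero distortion. Consider three laws of $(X,S,Z)$:

- $\mu$ is the actual law;
- under $\nu_0$, $X\sim P_0$ and $(S,Z)$ follows the prior, independently of $X$;
- $d\nu=e^L\mathbf 1\{Y\in A\}\,d\nu_0$.

Under $\nu$, the pair $(S,Z)$ still follows the prior, independently of $L$. Given $(L,S,Z)$, the set $A$ contains $Y$, and it contains every other element independently with probability $e^{-L}$. Uniformly over codes,

$$\Delta:=D_{\rm KL}(\mu\|\nu)=\text{rate}-\mathbb EL+o(1).\tag{6}$$

Let $\mathcal F_j=\sigma(X,S,Z_{\le j})$. Index the latents of each layer by $\mathbb N$. For layer $j$ and $U\subseteq\mathbb N$, let $w_U$ be the prior law of $Y$ given $(S,Z_{<j},Z_{j,U})$. Put

$$G_U=e^Lw_U(A),\qquad s_U=e^Lw_U(Y).$$

Then $G_U$ is the density $d\nu/d\nu_0$ on $\sigma(\mathcal F_{j-1},Z_{j,U})$.

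Write $G^{(j)}$ and $s^{(j)}$ for the values after $j$ complete layers, so that $s^{(k)}=e^L$. The variable $\sigma_j=L-\log s^{(j)}$ depends only on $(S,Z)$. Define

$$\mathcal C_t=\{|L-\sigma_j|\le20t\text{ for some }0\le j\le k\}.$$

### C.2 The main estimate

**Lemma C.1.** *If $t\ge\max\{2,\log B\}$, then*

$$1-\mu(\mathcal C_t)\le C\sqrt{k\,(\Delta+ke^{-t/2})/t}.$$

*Proof.* **Step 1: approximate additivity.** In layer $j$, let $\ell_U=\log(dq_{j,U}/dp_{j,U})(Z_{j,U})$. Since both laws are products, $\ell_U$ is additive over disjoint sets.

Let $\delta_j$ be the divergence between the conditional laws of $Z_j$ given $\mathcal F_{j-1}$ under $\mu$ and $\nu$. By the chain rule, $\sum_j\mathbb E_\mu\delta_j\le\Delta$.

For an $\mathcal F_{j-1}$-measurable set $U$, put $\xi_U=\ell_U-\log(G_U/G_\emptyset)$. This is the conditional log-likelihood ratio of $\mu$ to $\nu$ for $Z_{j,U}$. Under $\mu(\cdot\mid\mathcal F_{j-1})$, we therefore have $\mathbb E\xi_U\le\delta_j$ and $\mathbb Ee^{-\xi_U}\le1$. Since $x+e^{-x}-1\ge(|x|-1)_+$,

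$$\mu(|\xi_U|>t\mid\mathcal F_{j-1})\le2\delta_j/t.\tag{7}$$

**Step 2: two exceptional events.** Let $\mathcal N_1$ be the event that some $G^{(j)}<e^{-t}$, or that $G_U-s_U>e^t$ for some prefix or suffix $U$ of some layer.

Since $G^{(j)}$ is a density, $\nu(G^{(j)}<e^{-t})\le e^{-t}$. Under $\nu$, resample the membership of $Y$ in $A$ with probability $e^{-L}$. This produces the law $\nu_0$, and each original $G_U-s_U$ is at most the new $G_U$. Under $\nu_0$, $G_U$ is a nonnegative mean-one martingale along prefixes and a reverse martingale along suffixes. Doob's inequality gives

$$\nu(\mathcal N_1)\le(k+1)e^{-t}+2ke^{-t}\le4ke^{-t}.$$

In Step 3 we choose, for each layer, $\mathcal F_{j-1}$-measurable sets $U,V$ with $U\cup V=\mathbb N$. Put $W=U\cap V$. Let $\mathcal N_2$ be the event that, in some layer,

$$s_Us_V>e^ts_Ws_{\mathbb N}.$$

Under $\nu$, given $\mathcal F_{j-1}$ and $Y=y$, the layer $Z_j$ has density $w_{\mathbb N}(y)/w_\emptyset(y)$ relative to $p_j$. The conditional mean of $s_Us_V/(s_Ws_{\mathbb N})$ is therefore at most

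$$\mathbb E_{p_j}\frac{w_U(y)w_V(y)}{w_W(y)w_\emptyset(y)}=1,$$

with $0/0=0$. The equality holds because $Z_{j,U}$ and $Z_{j,V}$ are independent given $Z_{j,W}$ under $p_j$. Thus $\nu(\mathcal N_2)\le ke^{-t}$.

Let $\mathcal N=\mathcal N_1\cup\mathcal N_2$. The Donsker–Varadhan inequality, applied to $(t/2)\mathbf 1_{\mathcal N}$, gives

$$\mu(\mathcal N)\le\frac2t\big(\Delta+5ke^{-t/2}\big).\tag{8}$$

**Step 3: splitting a layer.** Call layer $j$ *active* if $e^{-t}\le G^{(i)}\le2e^t$ for all $i<j$. Call $y$ *light* in this layer if $e^Lw_\emptyset(y)\le e^{-20t}$. Define

$$E_j=\{j\text{ is active},\ Y\text{ is light},\ s^{(j)}\ge e^{20t}\}\setminus\mathcal N_1,\qquad\theta_j=\mu(E_j\mid\mathcal F_{j-1}).$$

We claim that

$$\frac{\theta_j^2}{16}\le e^{-2t}+\frac{10\delta_j}t+\mu\big(\mathcal N,\ j\text{ active},\ G^{(j)}>2e^t\mid\mathcal F_{j-1}\big).\tag{9}$$

Fix $\mathcal F_{j-1}$ and write $\theta=\theta_j$. Probabilities in this step are conditional ones under $\mu$. If $\theta<e^{-t}$, the claim is immediate, and we take $U=\emptyset$ and $V=\mathbb N$. Otherwise the layer is active.

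Call an index set $U'$ *loud* if the light elements of $A$ contribute more than $e^{4t}$ to $G_{U'}$. This event depends only on $Z_{j,U'}$. The empty set is never loud, and $\mathbb N$ is loud with probability at least $\theta$. By martingale convergence and $q_j\ll p_j$, there is a least $m\ge1$ for which $U=\{i\le m\}$ is loud with probability at least $\theta/4$.

Call the outcome *accurate* if $|\xi|\le t$ for each of the five sets

$$\{i<m\},\quad\{i\le m\},\quad\{i\ge m\},\quad\{i>m\},\quad\mathbb N.$$

By (7), this fails with probability at most $10\delta_j/t$. We now define $V$ and an event $F$ of probability at least $\theta^2/16$.

*Case 1: $\{i>m\}$ is loud with probability at least $\theta/4$.* Take $V=\{i>m\}$, and let $F$ be the event that both $U$ and $V$ are loud. Independence gives $\Pr(F)\ge\theta^2/16$. On accurate outcomes in $F$,

$$G_{\mathbb N}\ge e^{-3t}G_UG_V/G_\emptyset>2e^t.$$

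Outside $\mathcal N_1$, loudness also forces $Y$ to be light.

*Case 2: otherwise.* Take $V=\{i\ge m\}$. Let $F$ be the part of $E_j$ on which neither $\{i<m\}$ nor $\{i>m\}$ is loud, and $q_{j,m}(Z_{j,m})\ge\theta/(4B)$. Each of the three exclusions removes probability at most $\theta/4$, so $\Pr(F)\ge\theta/4$.

On $F$, the output $Y$ is light and $G_{\mathbb N}\ge e^{20t}$. Moreover, $G_{\{i<m\}}$ and $G_{\{i>m\}}$ are at most $e^{4t}+e^t\le e^{5t}$. For accurate outcomes, this gives

$$\ell_{\{i<m\}}\le7t,\qquad\ell_{\{i>m\}}\le7t,\qquad\ell_{\mathbb N}\ge17t.$$

Hence $\ell_U,\ell_V\ge10t$, and so $G_U,G_V\ge e^{8t}$.

*Both cases.* Suppose that an accurate outcome in $F$ lies outside $\mathcal N$. Then $Y$ is light, $s_U\ge G_U/2$ and $s_V\ge G_V/2$.

Let $q_W$ and $p_W$ be the encoder and prior probabilities of the observed $Z_{j,W}$, both equal to one if $W=\emptyset$. We have $q_W\ge e^{-2t}/4$ and $s_W\le s_\emptyset/p_W$. Accuracy, the identity $\ell_U+\ell_V=\ell_{\mathbb N}+\ell_W$, and the failure of $\mathcal N_2$ give

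$$e^{-3t}G_\emptyset G_{\mathbb N}\frac{q_W}{p_W}\le G_UG_V\le4s_Us_V\le4e^t\frac{s_\emptyset}{p_W}G_{\mathbb N}.$$

Therefore $s_\emptyset\ge e^{-7t}/16>e^{-20t}$, contradicting the lightness of $Y$.

So every accurate outcome in $F$ lies in $\mathcal N$ and has $G^{(j)}>2e^t$. This proves (9).

**Step 4: summing over layers.** The events $\{j\text{ active},\,G^{(j)}>2e^t\}$ are disjoint. By (8), (9) and the Cauchy–Schwarz inequality,

$$\sum_j\mu(E_j)\le\Big(k\sum_j\mathbb E_\mu\theta_j^2\Big)^{1/2}\le C\sqrt{k(\Delta+ke^{-t/2})/t}.$$

Consider an outcome outside $\mathcal C_t\cup\mathcal N_1$ with $G^{(0)}\le2e^t$. Each $s^{(j)}$ is below $e^{-20t}$ or above $e^{20t}$. The sequence starts below and ends above. Before its first crossing, $G^{(i)}\le e^t+1$. Hence some $E_j$ occurs.

Finally, $\mu(G^{(0)}>2e^t)\le e^{-t}$ by Markov's inequality, since $\mu\le2\nu_0$ on $\mathcal F_0$. Together with (8), this proves the lemma. ∎

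### C.3 Choosing the law of $L$

We first treat $D=0$.

**Item 2.** Write $\rho=\rho_B$. For $B=2$ this differs from $R/k^2$ by a factor of at most two. We may assume that $\rho$ is large, since otherwise the bound is negative for large $C$.

Let $L$ be uniform on the integers in $[R',2R')$, where $R'=\lfloor R/3\rfloor$. By (5), $\mathcal R(0)\le R$ for large $M$. Take $t=(k+\log B)\log^3\rho$. Under $\nu$, the variable $L$ is independent of the $\sigma_j$, so

$$\nu(\mathcal C_t)\le\frac{(k+1)(40t+1)}{R'}\le\frac{C\log^3\rho}\rho.$$

If $\Delta>\log\rho$, we are done. Otherwise Lemma C.1 gives $\mu(\mathcal C_t)\ge1-C/\log\rho$. By data processing,

$$\Delta\ge\mu(\mathcal C_t)\log\frac1{\nu(\mathcal C_t)}-\log2\ge\log\rho-3\log\log\rho-C.$$

Equations (5) and (6) finish the proof.

**Item 1.** For large $R/k^2$, this follows from item 2. For bounded $R/k^2\ge1$, it follows from the case $R=k^2$. It remains to treat $R\le k^2$, and we allow $R\ge k/2$.

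Let $C_0$ be a large constant, and put

$$m=\Big\lceil\tfrac14\log\frac{ek^2}R\Big\rceil,\qquad R_i=8^i\lceil C_0R\rceil,\qquad t_i=\frac{mR_i}{700k}\qquad(0\le i<m).$$

With probability $\pi_i=R/(4mR_i)$, draw $L$ uniformly from the integers in $[R_i,2R_i)$. With the remaining probability, set $L=0$. Then $\mathbb EL\le R/2$.

Define $\mu_i,\nu_i,\Delta_i$ for the same code and the source conditioned on scale $i$. By (5) and (6), the code's gap is at least $\sum_i\pi_i\Delta_i-o(1)$.

The intervals $[R_i/2,4R_i)$ are disjoint. For at least $m/2$ scales, the prior expected number of $\sigma_j$ in that interval is therefore at most $4k/m$. Since $m\le k$, we have $20t_i\le R_i/2$. For each such scale,

$$\nu_i(\mathcal C_{t_i})\le\frac{4k}m\cdot\frac{41t_i}{R_i}<\frac14.$$

If $\mu_i(\mathcal C_{t_i})\ge1/2$, then data processing gives $\Delta_i\ge1/C$. Otherwise Lemma C.1 gives $\Delta_i\ge t_i/(Ck)-ke^{-t_i/2}$.

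The condition $R\ge k/2$ implies $t_i\ge(C_0/5600)\log(2ek)$. For large $C_0$, the lemma therefore applies, and the exponential term is at most half of the first term. Also, $t_i/k$ is bounded by an absolute constant, because $m8^{m-1}\le Ck^2/R$. Thus $\Delta_i\ge t_i/(Ck)$ in both cases, and

$$\sum_i\pi_i\Delta_i\ge\frac{mR}{Ck^2}\ge\frac{\Gamma(R/k^2)}C.$$

**Positive distortion.** Given a depth-$k$ code with distortion at most $D$, append a layer that either accepts its output or names an element of $A$. This costs at most $-\log(1-D)+D\log(M/D)$. For fixed $M$, it follows that $\mathcal R_k(D)\ge\mathcal R_{k+1}(0)-o(1)$ as $D\to0$, while $\mathcal R(D)\le\mathcal R(0)$. Applying the bounds above with $k+1$ in place of $k$ changes only the constants. ∎

## D. Proof of Theorem 4.1

Let $r=dQ/dP$, $\varphi(u)=u\log u-u+1$, and $K=\mathbb E_P\varphi(r)=D_{\rm KL}(Q\|P)$.

The seed contains i.i.d. candidates $Y_0,Y_1,\dots$ with law $P$. Bit $i\ge1$ has prior probability $\pi_i=(i+1)^{-2}$. The decoder outputs $Y_i$ for the largest $i$ whose bit is one, or $Y_0$ if there is none. Under the prior, index $0$ has probability $1/2$, and index $i\ge1$ has probability $m_i=1/((i+1)(i+2))$.

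The encoder can force index $i$ at cost $-\log m_i$. By Lemma 2.2, this *hard mode* simulates $Q$ at cost $2K+C$, without using $Y_0$. We may therefore assume that $K$ is below a small constant. Then

$$\delta:=P(r<3/4)\le K/\varphi(3/4)\le1/3.$$

If $r(Y_0)<3/4$, use hard mode. This contributes at most $CK$ to the cost.

Otherwise, $Y_0$ has density $r_0=\mathbf 1\{r\ge3/4\}/(1-\delta)\le2r$. Thus $v=2r-r_0$ is a density. On $\{r<3/4\}$, we have $\varphi(v)\le1$. Elsewhere $v-1=2(r-1)-\delta/(1-\delta)$, so $\varphi(v)\le C(\varphi(r)+\delta^2)$. Hence $\mathbb E_P\varphi(v)\le CK$.

Split $v/2=\sum_{i\ge1}f_i$ as follows. Where $v\le2$, set $f_i=m_iv$. Where $v>2$, divide $v/2$ equally among $i=1,\dots,\lceil v\rceil$. In both cases,

$$0\le f_i\le\tfrac12,\qquad\sum_im_i\varphi(f_i/m_i)\le C\varphi(v),\qquad\sum_i|f_i-m_i|\le2|v-1|.\tag{10}$$

Put $s_i=\frac12+\sum_{1\le j\le i}\mathbb E_Pf_j$. Turn bit $i$ on with probability $h_i=f_i(Y_i)/s_i$.

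Averaged over the candidates, no bit after $i$ is on with probability $\prod_{j>i}s_{j-1}/s_j=s_i$. Index $i$ therefore contributes density $f_i$, and the output has density $r_0/2+v/2=r$.

It remains to bound the cost. We have $h_i/\pi_i=b_if_i/m_i$, where

$$b_i=\frac{\frac12+\sum_{1\le j\le i}m_j}{s_i}\in[\tfrac12,2].$$

By (10) and Pinsker's inequality, $(b_i-1)^2\le CK$. We use two elementary bounds:

$$D_{\rm KL}(\mathrm{Bern}\,h\,\|\,\mathrm{Bern}\,\pi)\le4\pi\varphi(h/\pi)\quad(\pi\le\tfrac14),$$

$$\varphi(ab)\le C\big(\varphi(a)+(b-1)^2\big)\quad(\tfrac12\le b\le2).$$

The first follows from $\pi\varphi(h/\pi)\ge(h-\pi)^2/2$ and $\varphi(u)\le(u-1)^2$. The second follows from $\varphi(ab)=b\varphi(a)+\varphi(b)+(a-1)b\log b$.

Since $\pi_i\le2m_i$, the cost is at most

$$C\sum_im_i\big(\mathbb E_P\varphi(f_i/m_i)+K\big)\le CK.$$

Taking $P=P_Y$ and $Q=P_{Y|X}$ gives the rate–distortion statement. ∎

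## E. Proof of Theorem 4.2

The coordinate swap below is a cut-and-paste argument (Bar-Yossef et al., 2004). Shekhovtsov et al. (2022) study a related rigidity of exactly tight variational bounds.

Let $\phi_D$ be the $\mathcal N(0,D)$ density. For a fixed seed value, the divergence from the law of $(X,Z)$ to $p(dz)\phi_D(x-g(z))\,dx$ equals

$$\text{rate}-\tfrac12\log\tfrac1D+\frac{\mathbb E(X-g(Z))^2-D}{2D}.$$

If the theorem fails, averaging over seeds gives a sequence of seedless codes along which this divergence tends to zero. Put $\Lambda_x=dq(\cdot\mid x)/dp$. Pinsker's inequality gives

$$\int\mathbb E_p\big|\phi_1(x)\Lambda_x(Z)-\phi_D(x-g(Z))\big|\,dx\to0.$$

From now on, $Z\sim p$. By characteristic functions, $g(Z)$ converges in law to $\mathcal N(0,1-D)$.

Choose $x_1\in[0,1]$ and $x_2\in[2,3]$, depending on the code, at which the integrand tends to zero. Since $g(Z)$ is tight, for $i=1,2$,

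$$\log\Lambda_{x_i}(Z)=-\frac{(x_i-g(Z))^2}{2D}+\text{const}+o_p(1).\tag{11}$$

Take independent copies $Z^1,\dots,Z^4$ and any index set $U$, which may depend on the code. Put $g_{ab}=g(Z^a_U,Z^b_{U^c})$, and pass to a weak subsequential limit of this array.

A product of two likelihood ratios $\Lambda_x$ is unchanged when the coordinates in $U$ are swapped between their arguments. By (11) at $x_1$ and $x_2$, the two diagonals of each limiting $2\times2$ subarray have equal sums and equal sums of squares. They therefore agree as unordered pairs.

The entries on a diagonal are independent and atomless, hence distinct. So each $2\times2$ subarray has either constant rows or constant columns, and not both. Subarrays that share two entries have the same type, so all subarrays have the same type. The blocks $\{1,2\}^2$ and $\{3,4\}^2$ are independent, so this type is deterministic.

Define $\kappa(U)=\mathbb E\min\{1,|g_{11}-g_{12}|\}$. We have shown that there are numbers $0<\eta\to0$ with

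$$\min\{\kappa(U),\kappa(U^c)\}\le\eta\quad\text{for all }U.$$

Now $\kappa(\emptyset)$ stays bounded away from zero, while for each code $\kappa(\{i\le m\})\to0$ as $m\to\infty$. Take the least $m\ge1$ with $\kappa(\{i\le m\})\le\eta$. Then $\kappa(\{i\ge m\})\le\eta$ as well. Resampling the coordinates above $m$ and then those below it gives $\kappa(\{m\})\le2\eta$.

With probability at least $1/4$, two independent copies of $Z$ both take the likelier value at bit $m$. Given this event, their outputs have mean truncated distance at most $4\eta$. This contradicts the convergence of $g(Z)$ to an atomless law. ∎
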